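# Dense-choice Counter Machines and divisibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** A purely dense-choice counter is a real variable that moves only by non-deterministically chosen amounts and is tested only against zero. We study machines with two unrestricted counters, updated by $0$ or $\pm\delta$, and any number of reversal-bounded counters, all purely dense-choice. Up to positive scaling, the sets they output from the zero valuation are exactly those existentially definable with addition, order and divisibility. Their state reachability problem is NEXP-complete when the reversal bound is given in unary. It becomes undecidable under each of four small extensions, one of which settles four cases left open by Bouchy, Finkel and San Pietro.

## 1 Introduction

Reversal-bounded Counter Machines correspond to Presburger arithmetic, even when one counter is left free [9]. Xie, Dang, Ibarra and San Pietro [17] introduced a real-valued version, in which a step may add or subtract a non-deterministically chosen $\delta\in(0,1)$. With one free counter and any number of reversal-bounded ones, they showed that the reachability relation is definable by a mixed formula, that is, in $\mathrm{FO}(\mathbb R,\mathbb Z,+,<)$. Bouchy, Finkel and San Pietro [5], who call the model Dense-choice Counter Machines (DCM), proved the converse.

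Both papers also consider *purely* dense-choice counters, which never move by a unit step. State reachability is decidable for two free counters of this kind and undecidable for four [17]. Adding reversal-bounded counters to two or three of them accounts for four of the seven open entries in the table of [5, Section 3]. Without tests, purely dense-choice machines are essentially continuous VASS, whose reachability relations are definable in linear arithmetic [4]; see [1] for fixed dimension.

In the combinations studied in [5], the reversal-bounded counters keep their unit steps, so the integers are built into the machine. We ask what happens when no counter has unit steps. *Which arithmetic do two free counters and many reversal-bounded counters define, if all are purely dense-choice?* One might expect linear arithmetic over the reals. The answer is existential arithmetic with divisibility.

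**Our contributions.** We call these machines *twin machines* when the two free counters move by $0$ or $\pm\delta$, as in [17]. We prove that their reachability relation, closed under positive scaling, is effectively definable by an existential formula over $(\mathbb R_+,+,<,\mid)$. Conversely, every set defined by such a formula is output by a twin machine. These sets need not be definable by mixed formulae.

We deduce that state reachability from the zero valuation is NEXP-complete, for a reversal bound in unary. For purely dense-choice counters, this extends both decidability results of [17] at once.

We then show that the problem becomes undecidable if we add unit steps on the reversal-bounded counters, a test against $1$ on a free counter, a third free counter, or the update $2\delta$ on the free counters. The first case settles the four entries mentioned above.

The closest earlier links between machines and divisibility concern two-way automata on bounded inputs [7, 10] and parametric one-counter automata [8]. We borrow from them the idea that sweeping a quantity repeatedly produces its multiples. There, the divisors come from finitely many fixed parameters. A twin machine can change the swept quantity unboundedly often, subject to strict inequalities. The main work is to show that polynomially many divisors still suffice.

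## 2 Twin machines

**Notations.** We write $\mathbb R_+$ for the non-negative reals. For $a,b\in\mathbb R_+$, we write $a\mid b$ if $b=ka$ for some $k\in\mathbb N$. Numbers are encoded in binary unless stated otherwise.

We use the model of [5]. A DCM $\mathcal M$ has a finite set $S$ of control states, including $s_0$ and $s_{fin}$, a finite set $T$ of transitions, and $n$ counters ranging over $\mathbb R_+$. A transition gives each counter $x_i$ a guard ($x_i=0$, $x_i>0$ or *true*), a *factor* $\lambda_i\in\mathbb Z$, and an action in $\{1,\Delta\}$. If the guards hold, one number $\delta\in(0,1)$ is chosen. Each $x_i$ then changes by $\lambda_i$ if its action is $1$ (a *unit step*), and by $\lambda_i\delta$ otherwise. The new values must be non-negative. A *purely-DCM* has no unit steps.

Let
$$R(\mathcal M)=\{(\mathbf x,\mathbf x') : (s_0,\mathbf x)\to^*(s_{fin},\mathbf x')\}.$$
The *state reachability problem* asks whether $(\mathbf 0,\mathbf x')\in R(\mathcal M)$ for some $\mathbf x'$. The *output set* of $\mathcal M$ is the projection of these vectors $\mathbf x'$ on some designated counters.

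A counter is *reversal-bounded* (r.b.), with bound $r$, if its non-zero factors change sign at most $r$ times along every run from $s_0$ to $s_{fin}$. A counter without this requirement is *free*.

**Definition 2.1.** A *twin machine* is a purely-DCM in which $x_1,x_2$ are free and have factors in $\{-1,0,1\}$, while all other counters are reversal-bounded and have arbitrary integer factors. The bound $r$ is given with the machine, in unary.

Let $\widehat R(\mathcal M)=\{c\cdot(\mathbf x,\mathbf x') : c>0,\ (\mathbf x,\mathbf x')\in R(\mathcal M)\}$. In the *unrestricted semantics*, $\delta$ may be any positive real.

**Lemma 2.2.** *For a purely-DCM, $\widehat R(\mathcal M)$ is the reachability relation in the unrestricted semantics. In particular, state reachability is the same in both semantics.*

*Proof.* Multiplying all valuations and all choices of $\delta$ in a run by $c>0$ preserves guards and updates. For small $c$, all choices become smaller than $1$. ∎

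**Example: a measuring jug.** To *pour* $x$ into $y$ is to repeat $(x:=x-\delta,\ y:=y+\delta)$ zero or more times and then test $x=0$. To *drain* $x$ is to do the same without $y$.

Suppose that $x_1=a$ and $x_2=0$. A *round on $z$* pours $x_1$ into $x_2$ while also decreasing $z$ by each $\delta$, and then pours $x_2$ back into $x_1$. It subtracts exactly $a$ from $z$ and restores the free counters. Hence some number of rounds empties $z$ if and only if $a\mid z$. The counter $z$ only decreases.

## 3 Logical characterization of twin machines

### 3.1 Preliminary results about divisibility formulae

**Definition 3.1.** A *divisibility formula* is an existentially quantified Boolean combination of atoms $E=E'$, $E<E'$ and $E\mid E'$. Variables range over $\mathbb R_+$, and $E,E'$ are linear forms with coefficients in $\mathbb N$ and no constant term.

Homogeneous linear equations with rational coefficients will be used as abbreviations. Every set defined by a divisibility formula is closed under positive scaling.

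Let EPAD be the problem of deciding existential sentences over $(\mathbb N,0,1,+,<,\mid)$. It is decidable [3, 13], belongs to NEXP [12], and is NEXP-hard [2]. We use [2] only for the lower bound in Theorem 4.1.

**Lemma 3.2.** *Satisfiability of divisibility formulae and EPAD reduce to each other in polynomial time.*

*Proof.* Negations can be removed, since $\neg(a\mid b)$ is equivalent to
$$(a=0\wedge b>0)\ \vee\ \exists c\,(a\mid c\wedge c<b\wedge b<c+a).$$
Take a real solution of a formula without negation, and fix the quotient in each true divisibility atom. The true atoms become a homogeneous rational system of equations and strict inequalities. This system has a rational solution, and hence a solution in $\mathbb N$. So the formula is satisfiable over $\mathbb R_+$ if and only if it is satisfiable over $\mathbb N$.

Conversely, given an EPAD sentence, replace the constant $1$ by a new variable $u>0$ and require $u\mid z$ for every variable $z$. ∎

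### 3.2 From formulae to machines

**Proposition 3.3.** *From a divisibility formula one can build, in polynomial time, a twin machine whose output set is the set defined by the formula. Its factors lie in $\{-1,0,1\}$, and $r=1$.*

*Proof.* Remove negations and introduce variables for subterms, treating coefficients by repeated doubling. The quantifier-free part becomes a positive combination of atoms $a=b+c$, $a>0$ and $a\mid b$, where $a,b,c$ are variables.

Use one counter for each occurrence of a variable, and one output counter for each free variable. The machine first guesses each variable by a loop that raises all its counters together. It then checks the formula, treating conjunction by sequencing and disjunction by branching.

- The atom $a>0$ is a guard.
- For $a=b+c$, a loop lowers the counters of $a$ and $b$ together, a second loop lowers those of $a$ and $c$ together, and all three are tested for zero.
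- For $a\mid b$, the machine pours the counter of $a$ into $x_1$, performs any number of rounds on the counter of $b$, tests that counter for zero, and drains $x_1$.

Every counter other than $x_1,x_2$ first increases and then never increases again. ∎

In particular, $\{(a,b):a\mid b\}$ is an output set. No mixed formula defines it, because the integer points satisfying a mixed formula form a Presburger set [16].

### 3.3 From machines to formulae

To control complexity, we describe sets as unions of small formulae. A set depending on an input of size $N$ is *succinctly definable* if there is a non-deterministic algorithm, running in time $2^{\mathrm{poly}(N)}$, such that:

- each successful branch outputs a divisibility formula of size $\mathrm{poly}(N)$;
- the set is the union of the sets defined by these formulae.

The disjunction of all outputs is then a single, computable divisibility formula.

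We begin with an auxiliary model, which has one register and can only compare its successive values.

**Definition 3.4.** An *order automaton* has a finite state set $Q$ and a set of edges $(q,\sim,\mathbf a,\mathbf a',q')$, where ${\sim}\in\{<,=,>\}$ and $\mathbf a,\mathbf a'\in\{-K,\dots,K\}^d$. A run is a path of length $l\ge0$ together with positive reals $m_0,\dots,m_l$ such that $m_{i-1}\sim_i m_i$ for all $i$. Its *value* is
$$\Big(\sum_{i=1}^l (m_{i-1}\mathbf a_i+m_i\mathbf a'_i),\ m_0,\ m_l\Big)\in\mathbb R^{d+2}.$$
The *size* of the automaton is $|Q|+d+\log K$, so it may have exponentially many edges.

**Proposition 3.5.** *The set of values of the runs between two given states of an order automaton is succinctly definable.*

The proof is in the appendix, and its idea is as follows. If the comparisons are relaxed to $\le$ and $\ge$, linear programming gives a run of the same value in which the register changes only a few times. A stretch on which the register equals $m$ contributes $m$ times an integer vector, and divisibility can express this.

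The difficulty is to certify that the comparisons can be made strict again. This is a condition on the span of unknown integer vectors, which our formulae cannot state directly. We move cycles along the path until the condition involves only vectors of small bit size, which can be guessed.

The *volume* of a run of a DCM is the vector $\mathbf v\in\mathbb R_+^T$ in which $v_t$ is the sum of the numbers $\delta$ chosen at the firings of $t$. The next result is a Parikh theorem for two purely dense-choice counters.

**Proposition 3.6.** *Consider a two-counter purely-DCM with factors in $\{-1,0,1\}$, in the unrestricted semantics. The set of volumes of its runs from $(s_0,\mathbf 0)$ to $(s_{fin},\mathbf 0)$ is succinctly definable.*

The proof, also in the appendix, cuts a run at the configurations where a counter is zero. Such a configuration is described by its control state and one real number. Because the factors are $0$ or $\pm1$, feasibility of a piece depends only on the signs and the order of the numbers at its two ends. All but a few pieces can then be replaced by edges of an order automaton.

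**Theorem 3.7.** *For a twin machine $\mathcal M$, the relation $\widehat R(\mathcal M)$ is succinctly definable.*

*Proof.* We work in the unrestricted semantics. Call a step *critical* if, for some r.b. counter, it makes a reversal or changes whether that counter is zero. A run from $s_0$ to $s_{fin}$ has at most $n(2r+1)$ critical steps, and they cut it into *phases*. During a phase, some set $Z$ of r.b. counters stays at zero, and every other r.b. counter is positive and monotone.

Guess the critical transitions and, for each phase, the set $Z$ and the direction of each other r.b. counter. A critical step is described by homogeneous linear constraints.

For a phase, keep the transitions whose guards and factors are compatible with the guess, and forget the r.b. counters. Add a new initial state with loops that raise $x_1$ and $x_2$ separately, and a new final state with loops that lower them. Connect these states to the first and last states of the phase. Proposition 3.6 applies to the resulting machine.

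A phase of the guessed kind can lead from $\mathbf x$ to $\mathbf x'$ if and only if this machine has a volume $\mathbf v$ such that:

- the volumes of the four new loops are $x_1,x_2,x'_1,x'_2$;
- $x'_i=x_i+\sum_t v_t\lambda_{t,i}$ for every r.b. counter $x_i$;
- the r.b. components of $\mathbf x$ and of $\mathbf x'$ vanish exactly on $Z$.

These conditions are clearly necessary. They are sufficient because a monotone counter that is positive at both ends is positive throughout. We conjoin the polynomially many formulae and quantify the intermediate valuations. ∎

Together with Proposition 3.3, this gives the characterization.

**Theorem 3.8.** *A subset of $\mathbb R_+^p$ that is closed under positive scaling is the output set of a twin machine if and only if it is defined by a divisibility formula. Both translations are effective.*

## 4 Decidability and undecidability results

The table gives the status of state reachability. Bold entries are proved here, and the first row follows from [17].

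| Free purely dense-choice counters | + r.b. counters without unit steps | + r.b. counters with unit steps |
|---|---|---|
| 1 | decidable | decidable |
| 2, factors $0,\pm1$ | **NEXP-complete** | **undecidable** |
| 2, factors $0,\pm1,2$ | **undecidable** | **undecidable** |
| 3, factors $0,\pm1$ | **undecidable** | **undecidable** |

### 4.1 Decidability for twin machines

**Theorem 4.1.** *State reachability for twin machines is NEXP-complete. Hardness holds with $r=1$ and all factors in $\{-1,0,1\}$.*

*Proof.* Run the algorithm of Theorem 3.7 and add the constraint $\mathbf x=\mathbf 0$ to its output. The resulting formula has polynomial size. By Lemma 3.2 and [12], its satisfiability can be verified in non-deterministic exponential time. This procedure is correct by Lemma 2.2. Hardness follows from [2], Lemma 3.2 and Proposition 3.3. ∎

### 4.2 Undecidability for four extensions

A twin machine can subtract $ka$ from a counter, but it keeps no exact record of $k$. The first three extensions below provide such a record.

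**Theorem 4.2.** *State reachability is undecidable for twin machines extended in any one of the following ways:*

1. *r.b. counters may make unit steps;*
2. *the guard $x_2=1$ is allowed;*
3. *there is a third free purely dense-choice counter, with factors in $\{-1,0,1\}$;*
4. *the factor $2$ is allowed on free counters.*

*Proof.* As in Lemma 3.2 and Proposition 3.3, guess a unit $u>0$ and represent a natural number $a$ by $au$. In case 1, we force $u=1$ by raising its counters with a single unit step. In case 2, we raise them together with $x_2$, test $x_2=1$, and drain $x_2$.

For cases 1–3 it suffices to check atoms $c=ab$, since Hilbert's tenth problem is undecidable [14]. Pour the counter holding $au$ into $x_1$. Then repeat the following any number of times: perform one round on the counter of $c$, and subtract $u$ from the counter of $b$. Finally, test both counters for zero and drain $x_1$. With $k$ repetitions, this succeeds if and only if $k=b$ and $c=ka$.

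The subtraction of $u$ is done as follows.

1. Use a unit step.
2. Raise $x_2$ from $0$ to $1$ while lowering the counter of $b$, then drain $x_2$.
3. Keep a copy of $u$ in the third free counter, and perform a round with that counter in place of $x_1$.

In case 4, pouring $x_1$ into $x_2$ with factors $(-1,2)$ and then pouring back doubles $x_1$. The machine can therefore check the relation $\exists k\in\mathbb N\,(b=2^ka)$: it loads $au$, doubles it any number of times, and empties $x_1$ together with the counter of $b$. Pheidas proved that the existential theory of $\mathbb N$ with $0$, $1$, addition and this relation is undecidable [15]. Negative occurrences of the relation cause no difficulty. For $a>0$, it fails exactly when $b<a$ or $c<b<2c$ for some $c=2^ka$; for $a=0$, it fails exactly when $b>0$.

In all four cases, each r.b. counter makes at most one reversal. ∎

Case 1 shows that the entries of [5, Section 3] for two and three purely dense-choice counters are undecidable in both columns with reversal-bounded counters.

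## 5 Conclusions and future work

Without unit steps, a second free counter with factors $0,\pm1$ can be added to a reversal-bounded DCM while keeping state reachability decidable. The resulting machines have no integer operation, yet up to scaling they capture exactly existential arithmetic with divisibility.

**Future work.** Theorem 3.7 describes $\widehat R(\mathcal M)$. We do not know whether membership of a given rational pair in $R(\mathcal M)$ itself is decidable. Once the scale is fixed, the bound $\delta<1$ lets a counter record a lower bound on the number of rounds, which lies between divisibility and multiplication.

## Appendix: Proofs

**Proposition 3.5.** *The set of values of the runs between two given states of an order automaton is succinctly definable.*

*Proof.* Put $D=d+2$. Call an edge *strict* if it is labelled $<$ or $>$. Removing the strict edges from a path leaves a sequence of *blocks*, each a possibly empty walk of equality edges. The register is constant on a block.

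Add a dummy edge before the path, with $\mathbf a'=\mathbf e_{d+1}$, and one after it, with $\mathbf a=\mathbf e_{d+2}$. They impose no comparison. The *weight* $\mathbf w_B\in\mathbb Z^D$ of a block $B$ is the sum of $\mathbf a'$ for its entering edge, $\mathbf a+\mathbf a'$ for each of its own edges, and $\mathbf a$ for its leaving edge.

An *assignment* gives each block a positive real $\mu_B$, and its value is $\sum_B\mu_B\mathbf w_B$. It is *strict* if it satisfies the comparisons between consecutive blocks, and *weak* if it satisfies them with $\le,\ge$ in place of $<,>$. The values of runs are exactly the values of strict assignments.

A *plateau* of a weak assignment is a maximal sequence of consecutive blocks on which it is constant. Comparisons between consecutive plateaus hold strictly. A block is *isolated* if it forms a plateau on its own.

**Claim 1.** *Given a strict assignment and a set $X$ of blocks, there is a weak assignment of the same value that has at most $2D+6|X|+1$ plateaus and isolates every block of $X$.*

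Let $\eta>0$ be the least entry of the given assignment. Consider the weak assignments of the same value that are everywhere at least $\eta$ and agree with the given one on $X$ and on the neighbours of $X$. They form a non-empty polyhedron containing no line. Take a vertex. It isolates the blocks of $X$.

A plateau that lies above $\eta$ and contains no fixed block can be shifted slightly in either direction, preserving every constraint except the value. If there were more than $D$ such plateaus, a non-trivial combination of shifts would also preserve the value, which is impossible at a vertex. So at most $D+3|X|$ plateaus lie above $\eta$. Two consecutive plateaus cannot both equal $\eta$, and the bound follows.

**Claim 2.** *Let $\mu$ be a weak assignment, and let $\sigma$ be a real vector satisfying all comparisons strictly. If $\sum_B\sigma_B\mathbf w_B$ lies in the span of the weights of the isolated blocks, then some strict assignment has the same value as $\mu$.*

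Change $\sigma$ on isolated blocks only, to obtain $\sigma'$ with $\sum_B\sigma'_B\mathbf w_B=\mathbf 0$. For small $\varepsilon>0$, the vector $\mu+\varepsilon\sigma'$ is positive and keeps the comparisons between plateaus strict. It also makes the comparisons inside plateaus strict, since $\sigma'=\sigma$ there.

Now let $\Lambda=|Q|\big(|Q|(4|Q|K+1)^d+1\big)$. Call a block *long* if it has at least $\Lambda$ edges, and *short* otherwise. Any $|Q|$ consecutive edges of a block contain a cycle. Its weight, the sum of $\mathbf a+\mathbf a'$ over its edges, has entries of absolute value at most $2|Q|K$. By pigeonhole, a long block contains two non-overlapping cycles with the same base state and the same weight.

**Claim 3.** *Every value of a run is the value of a run with at most $2|Q|(8D+1)$ long blocks.*

Among the runs with the given end states and value, choose one for which the span $W$ of the block weights has maximal dimension. Choose a set $X$ of at most $D$ blocks whose weights span $W$. Claim 1 gives a weak assignment $\mu$ with at most $8D+1$ plateaus. Fix a vector $\sigma$ with pairwise distinct entries that satisfies all comparisons strictly.

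For each plateau and each state $q$ visited in it, consider the blocks of that plateau that visit $q$. Call the ones with least and greatest $\sigma$ its *hosts* for $q$. There are at most $2|Q|(8D+1)$ hosts in total. They are chosen once and will only gain edges.

We shorten the other blocks, maintaining three properties: $\mu$ keeps its value, the blocks of $X$ are unchanged, and all block weights lie in $W$.

Let $B$ be a long block that is not a host. It contains two cycles based at some $q$, of the same weight $\mathbf c$. The hosts $B^-,B^+$ for $q$ in its plateau satisfy $\sigma_{B^-}<\sigma_B<\sigma_{B^+}$. Move one cycle to $B^-$ and the other to $B^+$. The weights of $B^-,B,B^+$ change by $\mathbf c,-2\mathbf c,\mathbf c$. Since these blocks share a plateau, $\mu$ keeps its value and $X$ is untouched.

It remains to show that $\mathbf c\in W$. Compose $\sigma$ with an increasing function to obtain $\widetilde\sigma$ taking the values $-1,0,1$ on $B^-,B,B^+$. This vector still satisfies all comparisons strictly. The move does not change $\sum_C\widetilde\sigma_C\mathbf w_C$, so this sum still lies in $W$, which is spanned by the weights of the isolated blocks in $X$. By Claim 2, the new path carries a run with the given value. The span of its block weights contains both $W$ and $\mathbf c$. Maximality of $\dim W$ gives $\mathbf c\in W$.

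Each move decreases the total length of the blocks that are not hosts, so eventually all of them are short. A last application of Claim 2 proves Claim 3.

**Normal form.** Take a run as in Claim 3, and let $V$ be the span of the weights of its short blocks. Let $X$ consist of the long blocks and of at most $D$ short blocks whose weights span $V$. By Claim 1, the value is attained by a weak assignment with polynomially many plateaus, each of one of the following kinds:

- (i) a single short block with a specified weight, where the specified weights together span $V$;
- (ii) a single arbitrary block;
- (iii) a non-empty sequence of short blocks with weights in $V$.

Conversely, the value of any weak assignment of this form is the value of a run. Indeed, every block weight lies in the span of the weights of isolated blocks. Claim 2 therefore applies to any $\sigma$ satisfying the comparisons, for instance one that moves by $\pm1$ at each strict edge.

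**The formula.** Guess the number of plateaus, their kinds, the strict edges separating them, and the weights of kind (i). These weights determine $V$. Weights of short blocks have polynomial bit size. For given entering and leaving edges, all of them can be computed in exponential time by dynamic programming, so the guess can be checked.

For a plateau of kind (ii) or (iii), the possible total weights are the weights of the walks between two vertices of an explicit graph.

- For (ii), use the equality edges, with a source and a sink accounting for the entering and leaving edges.
- For (iii), take the strict and dummy edges as vertices. Add an arc $f\to f'$ of weight $\mathbf w$ whenever $\mathbf w\in V$ is the weight of a short block between $f$ and $f'$. A fresh copy of the source excludes the empty walk.

The number $H$ of vertices and the bound $K'$ on entries of arc weights are at most exponential.

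We use a standard description of walk weights (compare [11]). Cut a walk at the first visit of each vertex, and erase simple cycles inside each piece. What remains is a walk of length at most $H^2$ that meets all erased cycles. By [6], an $\mathbb N$-combination of integer vectors in $[-M,M]^D$ is an $\mathbb N$-combination of at most $2D\log_2(4DM)$ of them. Taking $M=HK'$, the set of walk weights is a union of sets
$$\mathbf b+\mathbb N\mathbf c_1+\dots+\mathbb N\mathbf c_k$$
with $k$ polynomial. Here $\mathbf b$ is the weight of a walk of length at most $H^2$, and the $\mathbf c_i$ are weights of simple cycles meeting that walk. These vectors have polynomial bit size, and they can be guessed with their witnesses in exponential time.

Guess such a set for each plateau $j$, taking $k=0$ for kind (i). Output the formula in $\mathbf p$ stating that there are $\mu_j>0$ and $y_{j,i}\ge0$ such that consecutive $\mu_j$ satisfy the guessed strict comparisons and
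$$\bigwedge_{j,i}\ \mu_j\mid y_{j,i}\qquad\text{and}\qquad \mathbf p=\sum_j\Big(\mu_j\mathbf b_j+\sum_i y_{j,i}\,\mathbf c_{j,i}\Big).$$
A coordinate of $\mathbf p$ that may be negative is represented as a difference of two variables. The formula has polynomial size, and the union over all guesses is the set of values of normal forms. ∎

**Proposition 3.6.** *Consider a two-counter purely-DCM with factors in $\{-1,0,1\}$, in the unrestricted semantics. The set of volumes of its runs from $(s_0,\mathbf 0)$ to $(s_{fin},\mathbf 0)$ is succinctly definable.*

*Proof.* Let $d=|T|$. Refine each control state by the set of counters that are positive, keep the transitions whose guards agree with this set, and require valuations to agree with their states. Volumes remain indexed by the original transitions.

A state is *inner* if both counters are positive, and a *boundary* state otherwise. A boundary configuration is determined by its state and its *mass* $x_1+x_2$. An *excursion* is a non-empty run between boundary configurations whose intermediate states are all inner. The runs to be described are sequences of excursions.

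**Schemes.** A *scheme* is a sequence $\tau=t_0U_1t_1\cdots U_kt_k$, with $k\ge0$, such that:

- $t_0\cdots t_k$ is a path between boundary states through distinct inner states $q_1,\dots,q_k$;
- $U_i$ is the set of transitions of a possibly empty closed walk at $q_i$ through inner states.

There are exponentially many schemes. Call each $\{t_i\}$ and each $U_i$ a *stage*.

We associate a homogeneous linear system with $\tau$. Its unknowns are an amount for each transition of each stage, the two counter values between consecutive stages, and the end masses $m,m'$. An end mass is the constant $0$ instead if its state says so. For each stage and each counter, one equation says that the change of the counter is the sum of the factors times the amounts.

Every unknown occurs in at most two equations, with coefficients $\pm1$, and an unknown mass occurs in exactly one. Write $\xi$ for the vector of unknowns other than the masses, and $\mathrm{vol}(\xi)\in\mathbb R^d$ for the total amounts of the transitions. A solution is *positive* if all its unknowns are positive.

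**Claim 4.** *There is an excursion with given end states, end masses and volume if and only if some scheme has a positive solution with these data.*

Given an excursion, take the closed walk from its first inner state to the last visit of that state, then the next transition, and so on. Summing the amounts within each closed walk gives a positive solution.

For the converse we use a subdivision familiar from continuous VASS [4]. For a stage $U_i$, distribute each amount in positive shares over the occurrences of its transition in the closed walk. Divide all shares by $h$ and traverse the walk $h$ times. The valuations stay within $O(1/h)$ of the segment joining the two ends of the stage. This segment is a compact subset of the open quadrant, so for large $h$ we obtain a run.

**Claim 5.** *The cone of non-negative solutions is generated by vectors with $(m,m')\in\{0,1\}^2$. Those with $(m,m')\neq(0,0)$ can be taken with dyadic entries of polynomial bit size.*

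Consider an extreme ray with $m,m'>0$, and suppose that its support meets $h$ equations. The solutions on this support form a line, so the support has at most $h+1$ unknowns. It also connects the $h$ equations, since otherwise a component would give a solution of smaller support. This requires at least $h-1$ unknowns that occur twice.

The support therefore consists of $m$, $m'$ and exactly $h-1$ unknowns occurring twice, for $2h$ occurrences in total. Each of the $h$ equations contains at least two of these unknowns, hence exactly two, and forces them to be equal. By connectivity, $m=m'$. So every extreme ray can be normalized as stated.

For the entries, observe that every square submatrix of the system has determinant $0$ or $\pm2^j$, with $j$ at most its order. To see this, expand along rows and columns with at most one non-zero entry. If none is left, every row and column has exactly two non-zero entries, and the matrix splits into cycles, each of determinant $0$ or $\pm2$. Cramer's rule finishes the proof of the claim.

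Let $G_{11},G_{10},G_{01},G_{00}$ be the $\xi$-parts of these generators, indexed by $(m,m')$. They can be computed in exponential time. Let $F_\tau(m,m')$ be the polyhedron of solutions $\xi\ge0$ for fixed masses. The *type* of $(m,m')$ is the triple of signs of $m$, $m'$ and $m-m'$. A type is *feasible* for $\tau$ if some positive solution has masses of that type.

**Claim 6.** *Fix a feasible type. Every pair of masses of that type admits a positive solution. Moreover, one can compute in exponential time a set of linear maps $(m,m')\mapsto m\alpha+m'\alpha'$, with dyadic coefficients of polynomial bit size, whose values at any pair of that type lie in $F_\tau(m,m')$ and include all its vertices.*

By symmetry, assume $m\le m'$. Write a solution as a non-negative combination of generators, and let $\theta$ be the total coefficient of $G_{11}$. The total coefficients of $G_{10}$ and $G_{01}$ are then $m-\theta$ and $m'-\theta$.

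For another pair $(\widetilde m,\widetilde m')$ of the same type, put $\widetilde\theta=\theta\widetilde m/m$, or $\widetilde\theta=0$ if $m=0$. The numbers $\widetilde\theta,\widetilde m-\widetilde\theta,\widetilde m'-\widetilde\theta$ have the same signs as $\theta,m-\theta,m'-\theta$. Rescaling the three groups of coefficients gives a solution with the new masses and the same support. This proves the first assertion.

For the second, take the maps
$$(m,m')\mapsto m\,g+(m'-m)\,g',\qquad g\in G_{11}\cup(G_{10}+G_{01}),\quad g'\in G_{01},$$
omitting a term when its coefficient vanishes on the type. Their values lie in $F_\tau(m,m')$. Given any solution, split its $G_{01}$ part into shares of total coefficients $m-\theta$ and $m'-m$, and pair the first share with the $G_{10}$ part. This writes the solution as a convex combination of values of the maps, plus an element of the cone generated by $G_{00}$. Hence every vertex is one of these values.

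**Relaxed runs.** Let $L_\tau\subseteq\mathbb R^d$ be the image under $\mathrm{vol}$ of the space of all real solutions with $m=m'=0$. A *relaxed run* is a sequence of schemes $\tau_1,\dots,\tau_l$ with matching end states, together with masses $m_0,\dots,m_l$, solutions $\xi_i\in F_{\tau_i}(m_{i-1},m_i)$ and a set $J$ of indices, such that:

- every pair $(m_{i-1},m_i)$ has a feasible type for $\tau_i$;
- $\xi_i$ is positive for $i\in J$;
- every $L_{\tau_i}$ is contained in $L=\sum_{j\in J}L_{\tau_j}$.

The total volume of a relaxed run is the volume of a run. Indeed, Claim 6 provides positive solutions $\zeta_i$ with the same masses. For $i\notin J$, replace $\xi_i$ by $(1-\varepsilon)\xi_i+\varepsilon\zeta_i$. This changes the total volume by $\varepsilon$ times a fixed vector of $L$. For small $\varepsilon>0$, the change can be cancelled by modifying the $\xi_j$ with $j\in J$, keeping them positive and keeping their masses. All solutions are now positive, and Claim 4 applies.

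Conversely, a run gives positive solutions by Claim 4. Choose $J$, with $|J|\le d$, so that the third condition holds. Fix the masses and the $\xi_j$ for $j\in J$. The remaining tuples $(\xi_i)_{i\notin J}$ with the same total volume form a non-empty polyhedron containing no line. Take a vertex.

As in the Shapley–Folkman lemma, at most $d$ of its components fail to be vertices of their own polyhedra $F_{\tau_i}(m_{i-1},m_i)$. Otherwise, $d+1$ components could each move in two opposite directions, and a non-trivial combination of these moves would preserve the total volume.

Thus every volume comes from a relaxed run with at most $2d$ *exceptional* indices, including $J$, in which every other $\xi_i$ is given by a map of Claim 6.

**The formula.** Guess the exceptional schemes in order, a feasible type for each, and the subset $J$. This determines $L$.

Build an order automaton on the boundary states. For every scheme $\tau$ with $L_\tau\subseteq L$, every feasible type and every map $m\alpha+m'\alpha'$ of Claim 6, add an edge carrying the comparison given by the type and the vectors $\mathrm{vol}(\alpha),\mathrm{vol}(\alpha')$. At states of mass zero, the register holds an irrelevant positive number. For an edge touching such a state, we set the corresponding vector to $\mathbf 0$ and include the edge with each of the three comparisons.

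Multiplying all vectors by one power of two makes them integral, and we undo this factor in the final equation. The automaton is built in exponential time and has polynomial size in the sense of Definition 3.4.

Describe each exceptional scheme by its linear system and its type, with $\xi$ positive for indices in $J$ and non-negative otherwise. Describe the at most $2d+1$ possibly empty stretches around these schemes by Proposition 3.5. Identify the non-zero masses at the junctions, require the end states to be $s_0$ and $s_{fin}$ with mass zero, and sum the volumes.

The resulting formula has polynomial size. Each of its solutions describes a relaxed run, and the volume of every run satisfies the formula for some guess. ∎
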